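\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\chr}{char}

\title{Tight Bounds for the Batched Cross Product\\ and Faster Skew-Symmetric Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of bilinear multiplications needed to multiply a $3\times3$ skew-symmetric matrix by a general $3\times m$ matrix, that is, to form the cross products of one vector with $m$ others. This rank is exactly $5m$ over $\Z$ and $\F_2$. It is exactly $\lceil 9m/2\rceil$ over $\C$, and at most two larger over every infinite field of characteristic other than $2$, including $\Q$ and $\R$. Over infinite fields of characteristic $2$ it is $4m+\Theta(\sqrt m)$. For $m=3$, the rank-$14$ scheme that Khoruzhii, Gel\ss{} and Pokutta found by flip graph search is therefore optimal and has no integer counterpart. The inverse of $2$ can nevertheless be avoided, since rank $14$ is attained over $\F_4$. We also multiply an $n\times n$ skew-symmetric matrix by two vectors with $n^2$ multiplications over $\C$ and $n^2+1$ over $\Q$. This lowers the best known rational ranks of the square skew-symmetric-general product from $36$ to $32$ for $n=4$ and from $70$ to $66$ for $n=5$.
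\end{abstract}

\section{Introduction}

Skew-symmetric matrices describe infinitesimal rotations, and one such matrix is often applied to many vectors. The velocities of $m$ points of a spinning body, for example, are cross products $a\times b^1,\dots,a\times b^m$ with a common factor $a$. Computing them is the same as multiplying a $3\times3$ skew-symmetric matrix by a general $3\times m$ matrix. We call this operation the \emph{batched cross product}. For general matrices a shared factor saves multiplications, as Strassen's algorithm shows~\cite{strassen69}. Hopcroft and Kerr~\cite{hk} determined the saving for a $2\times2$ factor over $\F_2$, where $m$ columns cost exactly $\lceil 7m/2\rceil$.

Work on the skew-symmetric case has gone in two directions. The first constructs schemes. Ye and Lim~\cite{yelim} studied the matrix-vector product, and AlphaTensor~\cite{alphatensor} reduced its cost for an $n\times n$ matrix to $(n-1)(n+2)/2$. Khoruzhii, Gel\ss{} and Pokutta~\cite{kgp} then applied flip graph search~\cite{km} to square structured products. Over $\F_3$ they found a scheme that computes three cross products with $14$ multiplications instead of $15$, and they lifted it to $\Z[1/2]$. They describe this scheme, and a rank-$5$ scheme for two symmetric $2\times2$ matrices, as requiring the inverse of $2$. Their ranks for $n=4$ and $n=5$, namely $36$ and $70$, equal the cost of treating the columns separately.

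The second direction proves lower bounds. A single cross product has rank $5$ over every field~\cite{derksen,dm,krishna}. Outside characteristic $2$ the lower bound comes from a Koszul flattening~\cite{strassen83,lo,dm}, which degenerates in characteristic $2$. Computer-assisted methods handle individual small tensors over small fields~\cite{wang}. We know of no earlier work that determines the cost per column of the batched cross product over any field, or that proves the claim about the inverse of $2$.

We determine this cost over $\Z$, over $\F_2$, and over every infinite field. It takes three values: $5$ over $\Z$ and $\F_2$, $9/2$ over infinite fields of characteristic other than $2$, and $4$ over infinite fields of characteristic $2$. The scheme of~\cite{kgp} is optimal for three columns, but its cost of $14/3$ per column is not optimal for long batches, even over $\Q$. Both schemes of~\cite{kgp} mentioned above use fewer multiplications than any integer scheme can, and both ranks are also attained over $\F_4$. One of our constructions applies to every $n$. It gives rational schemes of rank $32$ and $66$ for the square products of size $4$ and $5$.

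Section~\ref{sec:notation} fixes notation. Section~\ref{sec:two} multiplies a skew-symmetric matrix by two columns at once. Section~\ref{sec:interp} obtains schemes for long batches by interpolation, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:results} assembles the theorems and compares them with earlier ranks. Section~\ref{sec:discussion} lists what remains open. Three proofs are given in the Appendix.

\section{Schemes for Skew-Symmetric Products}\label{sec:notation}

A matrix $A$ is \emph{skew-symmetric} if $A\T=-A$ and its diagonal is zero. Equivalently, $x\T Ax=0$ for all $x$. In the notation of~\cite{kgp}, a scheme $\langle n,n,m:r\rangle_{\mathtt{kg}}$ multiplies a skew-symmetric $n\times n$ matrix $A$ by a general $n\times m$ matrix $B$. It forms $r$ products of a linear form in $A$ with a linear form in $B$, and every entry of $AB$ is a linear combination of these products. Multiplications by constants are not counted.

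Let $R_K(n,m)$ be the least such $r$ with coefficients in $K$, and write $R_K(m)=R_K(3,m)$. Throughout, $K$ is a field, except in $R_\Z$. Splitting the columns shows that $R_K(n,m)$ is subadditive in $m$.

For $n=3$ we have $Ab=a\times b$ with $a=(-A_{23},A_{13},-A_{12})$. A scheme of rank $r$ is then a family of vectors $u_l,v_l^s,w_l^s\in K^3$, with $1\le l\le r$ and $1\le s\le m$, such that
\begin{equation}\label{eq:scheme}
\sum_{l=1}^r (u_l\cdot a)(v_l^s\cdot b)\,w_l^{s'}=\delta_{ss'}\,a\times b
\qquad\text{for all } a,b\in K^3 \text{ and all } s,s'.
\end{equation}
We always assume $u_l\ne0$. Since $(a\times b)\cdot c=\det(a,b,c)$, exchanging the $v$'s with the $w$'s and negating the $u$'s gives another scheme.

We will use the following form of the known rank-$5$ scheme. In the list
\[
a_1b_2,\quad a_1b_3,\quad a_2b_3,\quad a_2b_1,\quad a_3b_1,\quad a_3b_2,
\]
consecutive monomials share a factor, so each of the five consecutive differences is one product. Over $\Z$ or any field, these products span
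\begin{equation}\label{eq:five}
\mathcal S=\{\text{bilinear forms } f:\ f(p,p)=0\text{ for } p=e_1,\,e_2,\,e_3,\,e_1+e_2+e_3\}.
\end{equation}
The coordinates of $a\times b$ lie in $\mathcal S$. Hence $R_K(m)\le5m$ for every $K$, including $\Z$.

\section{Two Columns at Once}\label{sec:two}

We multiply an entry of a transformed copy of $A$ by a sum of terms from two different columns. This is aggregation in the sense of Pan~\cite{pan}. Aggregation normally requires correction products. Here the transformation can be chosen so that the corrections have the form $x\T Ax$ and vanish.

\begin{lemma}\label{lem:two}
Let $h_1,\dots,h_n$ and $g_1,\dots,g_n$ be dual bases of $K^n$, and suppose that all coordinates $h_{is}$ are nonzero. Let $\rho_1,\dots,\rho_n\in K$ be nonzero. Call $i$ \emph{balanced} if $g_{is}h_{is}=\rho_s$ for all $s$. If at most $\beta$ indices are not balanced, then $R_K(n,2)\le n^2+\beta$.
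\end{lemma}

\begin{proof}
Let the two columns be $b$ and $d$. Form the $n^2$ products
\[
m_{is}=(g_i\T Ae_s)\Big(b_s+\frac{\rho_s}{h_{is}}\,(h_i\cdot d)\Big),\qquad 1\le i,s\le n.
\]
Duality gives $\sum_i(h_i\cdot x)g_i=x$ for every $x$. Taking $x=e_s$ and $x=d$, we obtain
\[
\sum_i h_{is}m_{is}=(e_s\T Ae_s)\,b_s+\rho_s\,d\T Ae_s=-\rho_s\,(Ad)_s .
\]
This recovers $Ad$. Next let $g_i'$ be the vector with coordinates $\rho_s/h_{is}$. Then
\[
\sum_s m_{is}=g_i\T Ab+(g_i\T Ag_i')(h_i\cdot d).
\]
If $i$ is balanced, then $g_i'=g_i$ and the last term is zero. Otherwise one more product removes it. The $n$ values $g_i\T Ab$ determine $Ab$.
\end{proof}

Matrices $(h_{is})$ for which every index is balanced with $\rho_s=1/n$ are known as type-II matrices~\cite{cg}. Part (a) below uses two standard examples, Hadamard matrices and the Potts model. We write $\one$ for the all-ones vector.

\begin{proposition}\label{prop:two}
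Let $n\ge2$.
\begin{itemize}
\item[(a)] Suppose that $n\ne0$ in $K$, and that either $q^2+(n-2)q+1$ has a root in $K$ or a Hadamard matrix of order $n$ exists. Then $R_K(n,2)\le n^2$.
\item[(b)] $R_\Q(n,2)\le n^2+1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $h_i=\one+(q-1)e_i$ for a root $q$, or let the $h_i$ be the rows of the Hadamard matrix. Put $g_{is}=1/(nh_{is})$. Then $g_i\cdot h_i=1$. For $i\ne j$ we have $g_i\cdot h_j=(q+q^{-1}+n-2)/n=0$ in the first case, and $g_i\cdot h_j=(h_i\cdot h_j)/n=0$ in the second. Every index is balanced with $\rho_s=1/n$.

(b) Let $\rho=(-2,\dots,-2,2n-1)$, so that $\rho\cdot\one=1$. Put
\[
h_i=\one+e_i,\quad g_i=\rho+e_i\quad(i<n),\qquad h_n=(2n-1)\one-2e_n .
\]
For $i,j<n$ we have $g_i\cdot h_j=1-2+1+\delta_{ij}=\delta_{ij}$ and $g_i\cdot h_n=2(2n-1)-2(2n-1)=0$. Hence $h_1,\dots,h_n$ is a basis, and its dual basis begins with $g_1,\dots,g_{n-1}$. No coordinate $h_{is}$ is zero, and all $i<n$ are balanced.
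\end{proof}

For $n=3$ the root $q$ is a primitive cube root of unity, and two cross products cost $9$. Figure~\ref{fig:16} shows the case $n=4$ with the constants rescaled.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Notation
\[
H=\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix},\qquad H^2=4I .
\]
Multiplications
\[
m_{is}=(HA)_{is}\,\big(b_s+H_{is}(Hd)_i\big),\qquad 1\le i,s\le4 .
\]
Output
\[
(Ab)_j=\frac14\sum_{i,s}H_{ji}\,m_{is},\qquad (Ad)_s=-\frac14\sum_i H_{is}\,m_{is}.
\]
\end{minipage}}
\caption{\textbf{The scheme $\langle4,4,2:16\rangle_{\mathtt{kg}}$ over $\Z[1/2]$.} Two copies give $\langle4,4,4:32\rangle_{\mathtt{kg}}$.}
\label{fig:16}
\end{figure}

\section{Schemes from Interpolation}\label{sec:interp}

For $n=3$ the cube root of unity can be traded for two extra multiplications in the whole batch. We do this by linking the columns into long chains and evaluating polynomials along them, as in Toom's method~\cite{toom}.

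\begin{proposition}\label{prop:chain}
If $K$ is infinite, then $R_K(2\nu)\le9\nu+2$ for every $\nu\ge1$.
\end{proposition}

\begin{proof}
Call the columns $b^1,\dots,b^\nu$ and $d^1,\dots,d^\nu$, and put $d^s=0$ for $s\notin\{1,\dots,\nu\}$. Fix the shifts $(\sigma_1,\sigma_2,\sigma_3)=(-1,0,1)$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$ and each $1\le s\le\nu$, define
\[
E_i^s=a_jd_k^s-a_kd_j^s,\qquad
F_i^s=a_jd_j^{s+\sigma_j}-a_kb_i^s,\qquad
G_i^s=a_jb_i^s-a_kd_k^{s+\sigma_k}.
\]
These forms determine the output, because $(a\times d^s)_i=E_i^s$ and
\[
F_k^s+G_j^s=\big(a_id_i^{s+\sigma_i}-a_jb_k^s\big)+\big(a_kb_j^s-a_id_i^{s+\sigma_i}\big)=-(a\times b^s)_i .
\]

Fix $i$. Each of $E_i^s,F_i^s,G_i^s$ has the shape $a_jx-a_ky$. Build a directed graph on the $3\nu$ variables $b_i^s,d_j^s,d_k^s$, with an arrow $x\to y$ for each of these forms in which both $x$ and $y$ are nonzero. Every vertex has at most one incoming and one outgoing arrow. The arrows follow the pattern
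\[
b_i^s\ \to\ d_k^{s+\sigma_k}\ \to\ d_j^{s+\sigma_k}\ \to\ b_i^{s+\sigma_k-\sigma_j},
\]
and $\sigma_k\ne\sigma_j$, so there is no cycle. There are $3\nu-|\sigma_j|-|\sigma_k|$ arrows. The graph is therefore a disjoint union of $|\sigma_j|+|\sigma_k|$ paths.

For a path $x_1\to\dots\to x_p$, consider the polynomial
\[
(a_jz-a_k)(x_1+x_2z+\dots+x_pz^{p-1}).
\]
Its coefficients are $-a_kx_1$, the forms $a_jx_t-a_kx_{t+1}$ for $1\le t<p$, and $a_jx_p$. Taken over all paths, they include every $E_i^s,F_i^s,G_i^s$: a form with $x=0$ is a constant coefficient, and a form with $y=0$ is a leading coefficient. We recover all coefficients from $p+1$ products by evaluating at $p+1$ points. We include the points $0$ and $\infty$, where evaluation at $\infty$ means taking the leading coefficient.

Summing over the paths of all three graphs gives $9\nu+2(|\sigma_1|+|\sigma_2|+|\sigma_3|)=9\nu+4$ products. Two of them are computed twice. The variable $d_1^\nu$ ends a path in the graph with $j=1$ and starts a path in the graph with $k=1$, so $\pm a_1d_1^\nu$ occurs in both. The same holds for $\pm a_3d_3^1$. This leaves $9\nu+2$ products.
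\end{proof}

In characteristic $2$ we have $(a\times b)_i=a_jb_k+a_kb_j$. This is a coefficient of a product of two linear polynomials, and interpolation in two variables does better.

\begin{proposition}\label{prop:frob}
Let $h$ be the least positive integer with $h(h+1)/2\ge m$. If $\chr K=2$ and $|K|>2h$, then
\[
R_K(m)\le4m+h+1<4m+\sqrt{2m}+2 .
\]
\end{proposition}

\begin{proof}
Let $P$ be a set of $m$ monomials in $x,y$. It consists of all monomials of degree at most $h-2$, together with $x^{h-1-t}y^t$ for $0\le t<\ell$, where $\ell=m-h(h-1)/2$. Index the columns $b^\mu$ by $\mu\in P$. Put $(z_1,z_2,z_3)=(1,x,y)$ and
\[
f=\Big(\sum_i a_iz_i\Big)\Big(\sum_{\mu\in P}\sum_j b_j^\mu\,\mu^2z_j\Big).
\]
The three monomials $z_iz_j$ with $i<j$ have distinct nonzero exponent vectors modulo $2$. Hence the $3m$ monomials $\mu^2z_iz_j$ are distinct, and none is a square. The coefficient of $\mu^2z_iz_j$ in $f$ is $a_ib_j^\mu+a_jb_i^\mu$, so the coefficients of $f$ include all outputs.

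The other monomials of $f$ are the squares $(\mu z_i)^2$. The products $\mu z_i$ comprise all monomials of degree at most $h-1$ and $\ell+1$ monomials of degree $h$. Their number is $h(h+1)/2+\ell+1=m+h+1$. Thus $f$ involves $4m+h+1$ monomials.

Each exponent is at most $2h<|K|$, so these monomials are linearly independent as functions on $K^2$. We can therefore choose $4m+h+1$ points at which the values of $f$ determine its coefficients. Each value is one product. Finally, $(h-1)^2\le h(h-1)<2m$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with the Koszul flattening~\cite{strassen83,lo}, which was applied to one cross product in~\cite{dm}. Its extension to $m$ columns outside characteristic $2$ is routine. For characteristic $2$ we need to keep track of the two factors through which it passes.

Take a scheme~\eqref{eq:scheme}. For each $l$, choose a basis $p_{l1},p_{l2}$ of the plane $u_l^\perp$, scaled so that $p_{l1}\times p_{l2}=u_l$. Let $\mathcal M$ be the $9m$-dimensional space of tuples $X=(X_1,\dots,X_m)$ of $3\times3$ matrices, with the entrywise pairing. Define $\Phi,\Psi\colon\mathcal M\to K^{2r}$ and $D\colon\mathcal M\to\mathcal M$ by
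\[
(\Phi X)_{li}=\sum_s p_{li}\T X_sv_l^s,\qquad
(\Psi X)_{li}=\sum_s p_{li}\T X_sw_l^s,\qquad
(DX)_s=(\tr X_s)I-X_s\T .
\]
Let $J$ be the $2r\times2r$ block-diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:koszul}
$\Phi\T J\Psi=D$. If $\chr K\ne2$, then $D$ is invertible. If $\chr K=2$, then $\ker D$ consists of the tuples of scalar matrices, and $\rk D=8m$.
\end{lemma}

\begin{proof}
Let $X$ equal $\xi b\T$ in position $s$ and let $Y$ equal $\eta c\T$ in position $s'$, with zeros elsewhere. Such tuples span $\mathcal M$. The Binet--Cauchy identity gives
\[
(p_{l1}\cdot\xi)(p_{l2}\cdot\eta)-(p_{l2}\cdot\xi)(p_{l1}\cdot\eta)=u_l\cdot(\xi\times\eta).
\]
Applying~\eqref{eq:scheme} with $a=\xi\times\eta$, we get
\[
(\Phi X)\T J(\Psi Y)=\delta_{ss'}\det(\xi\times\eta,b,c)
=\delta_{ss'}\big[(\xi\cdot b)(\eta\cdot c)-(\xi\cdot c)(\eta\cdot b)\big]=\langle X,DY\rangle .
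\]
If $DX=0$, then each $X_s$ is a scalar matrix $\lambda_sI$. For such a tuple, $(DX)_s=2\lambda_sI$.
\end{proof}

\begin{proposition}\label{prop:odd}
If $\chr K\ne2$, then $R_K(m)\ge\lceil9m/2\rceil$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:koszul}, $2r\ge\rk D=9m$.
\end{proof}

For the rest of this section let $\chr K=2$. The rank of $D$ now gives only $r\ge4m$. However, the kernel of $D$ raises the bound unless $\Phi$ and $\Psi$ also vanish on it. Define
\[
N=\Big\{\lambda\in K^m:\ \sum_s\lambda_sv_l^s\in Ku_l\ \text{for all } l\Big\},
\]
and define $N'$ in the same way with $w$ in place of $v$. For $\lambda\in N$, write $\sum_s\lambda_sv_l^s=t_l(\lambda)u_l$. Then $t_l$ is linear in $\lambda$, and~\eqref{eq:scheme} gives
\begin{equation}\label{eq:deg}
\sum_l t_l(\lambda)\,(u_l\cdot a)(u_l\cdot b)\,w_l^s=\lambda_s\,a\times b
\qquad\text{for all } a,b,s .
\end{equation}

\begin{lemma}\label{lem:sylvester}
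If $\chr K=2$, every scheme satisfies $2r\ge10m-\dim N-\dim N'$.
\end{lemma}

\begin{proof}
Since $D$ is symmetric, Lemma~\ref{lem:koszul} shows that $\ker\Phi$ and $\ker\Psi$ both lie in $\ker D$. The tuple $(\lambda_sI)_s$ lies in $\ker\Phi$ exactly when $\sum_s\lambda_sv_l^s$ is orthogonal to $u_l^\perp$ for every $l$, that is, when $\lambda\in N$. Hence $\rk\Phi=9m-\dim N$, and likewise $\rk\Psi=9m-\dim N'$. Sylvester's rank inequality gives
\[
8m=\rk(\Phi\T J\Psi)\ge\rk\Phi+\rk\Psi-2r=18m-\dim N-\dim N'-2r. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:f2}
$R_{\F_2}(m)\ge5m$.
\end{proposition}

\begin{proof}
Take a scheme of least rank. The tensors $u_l\otimes(w_l^1,\dots,w_l^m)$ are linearly independent. Otherwise we could express one of them through the others and absorb its term by changing the $v$'s.

Let $\lambda\in N$ and put $b=a$ in~\eqref{eq:deg}. Since $x^2=x$ in $\F_2$, we get
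\[
\sum_l t_l(\lambda)(u_l\cdot a)\,w_l^s=0\qquad\text{for all } a\in\F_2^3\text{ and all } s.
\]
By independence, every $t_l(\lambda)$ is zero. Then~\eqref{eq:deg} gives $\lambda=0$. Thus $N=0$, and $N'=0$ by symmetry. Lemma~\ref{lem:sylvester} gives $2r\ge10m$.
\end{proof}

Over larger fields $N$ can be all of $K^m$, as it is for the scheme of Proposition~\ref{prop:frob}. The following bounds still hold. They are proved in Appendices~\ref{app:sqrt} and~\ref{app:14}.

\begin{proposition}\label{prop:char2}
Let $K$ be any field of characteristic $2$. Then
\begin{itemize}
\item[(a)] $R_K(m)>4m+\frac19\sqrt{2m}$ for every $m\ge1$;
\item[(b)] $R_K(3)\ge14$.
\end{itemize}
\end{proposition}

\section{Results}\label{sec:results}

\begin{table}[t]
\centering
\caption{\textbf{Rank of the batched cross product with $m$ columns.} The earlier bounds combine copies of the rank-$5$ scheme and, where $2$ is invertible, the rank-$14$ scheme of~\cite{kgp}. The last column is the limit of the rank divided by $m$.}
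\label{tab:cross}
\medskip
\begin{tabular}{l|c|cc|c}
\toprule
Coefficients & Earlier upper bound & Lower bound & Upper bound & Limit\\
\midrule
$\Z$, $\F_2$ & $5m$ & $5m$ & $5m$ & $5$\\
$\C$ & $\lceil14m/3\rceil$ & $\lceil9m/2\rceil$ & $\lceil9m/2\rceil$ & $9/2$\\
$\Q$, $\R$ & $\lceil14m/3\rceil$ & $\lceil9m/2\rceil$ & $\lceil9m/2\rceil+2$ & $9/2$\\
infinite, char.\ $2$ & $5m$ & $4m+\frac19\sqrt{2m}$ & $4m+\sqrt{2m}+2$ & $4$\\
\bottomrule
\end{tabular}
\end{table}

Our main result is summarized in Table~\ref{tab:cross}.

\begin{theorem}\label{thm:main}
Let $m\ge1$.
\begin{itemize}
\item[(a)] $R_\Z(m)=R_{\F_2}(m)=5m$.
\item[(b)] Let $\chr K\ne2$. Then $R_K(m)\ge\lceil9m/2\rceil$, with equality if $K$ contains a primitive cube root of unity. If $K$ is infinite, then $R_K(m)\le\lceil9m/2\rceil+2$.
\item[(c)] If $K$ is infinite and $\chr K=2$, then $4m+\frac19\sqrt{2m}<R_K(m)<4m+\sqrt{2m}+2$.
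\end{itemize}
\end{theorem}

\begin{proof}
An integer scheme reduces modulo $2$, so (a) follows from Proposition~\ref{prop:f2} and the rank-$5$ scheme. The lower bound in (b) is Proposition~\ref{prop:odd}. For even $m$, the upper bounds follow from Proposition~\ref{prop:two}(a) with $n=3$ and from Proposition~\ref{prop:chain}. For odd $m$, treat one column with five products. Part (c) combines Propositions~\ref{prop:frob} and~\ref{prop:char2}(a).
\end{proof}

Over $\Q$, fourteen columns cost at most $65$, whereas copies of the earlier schemes need $66$. Over $\F_{16}$, Proposition~\ref{prop:frob} handles thirteen columns with $58$ products, whereas every scheme in characteristic $0$ needs at least $59$. The same tensor is therefore strictly cheaper over $\F_{16}$ than over $\C$, and strictly more expensive over $\F_2$.

We next consider the two schemes that~\cite{kgp} describes as requiring the inverse of $2$.

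\begin{theorem}\label{thm:half}
\leavevmode
\begin{itemize}
\item[(a)] The product of a skew-symmetric and a general $3\times3$ matrix has rank at least $14$ over every field. The rank is $14$ if $\chr K\ne2$ or $\F_4\subseteq K$, and it is $15$ over $\F_2$ and $\Z$.
\item[(b)] The product of two symmetric $2\times2$ matrices has rank $5$ over every field other than $\F_2$, and rank $6$ over $\F_2$ and $\Z$.
\end{itemize}
\end{theorem}

\begin{proof}
In (a), the lower bounds are Propositions~\ref{prop:odd} and~\ref{prop:char2}(b), and the value $15$ is Theorem~\ref{thm:main}(a). If $\chr K\ne2$, the upper bound is the scheme $\langle3,3,3:14\rangle_{\mathtt{kg}}$ of~\cite[Fig.~5]{kgp}, whose coefficients lie in $\Z[1/2]$.\footnote{That figure contains a misprint. The left factor of $m_7$ should be $A_1^3-2A_2^3$. With this change all nine outputs are correct.} If $\F_4\subseteq K$, Proposition~\ref{prop:two}(a) gives $9$ products for two columns, and the third column costs $5$. Part (b) is proved in Appendix~\ref{app:ss}.
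\end{proof}

This proves the assertion of~\cite{kgp} that neither scheme has an integer counterpart. It also identifies the obstruction as the field $\F_2$, since both ranks are attained in characteristic $2$ over $\F_4$.

Finally, we improve the two larger entries of the $\mathtt{kg}$ row in the catalog of~\cite[Table~3]{kgp}, as shown in Table~\ref{tab:square}.

\begin{theorem}\label{thm:square}
For $n\ge2$ we have $R_\C(n,2)\le n^2$ and $R_\Q(n,2)\le n^2+1$. For $n\ge4$ we have $R_\R(n,2)\le n^2$. Moreover,
\[
R_K(4,4)\le32\quad(\chr K\ne2),\qquad R_\Q(5,5)\le66,\qquad R_\R(5,5)\le64 .
\]
\end{theorem}

\begin{proof}
The two-column bounds follow from Proposition~\ref{prop:two}, since the discriminant $n(n-4)$ of $q^2+(n-2)q+1$ is nonnegative for $n\ge4$. For $n=4$, apply Figure~\ref{fig:16} twice. For $n=5$, treat two pairs of columns and then a single column. The single column costs $14$ by the rational matrix-vector scheme with $(n-1)(n+2)/2$ products from~\cite{alphatensor}. The totals are $2\cdot26+14$ and $2\cdot25+14$.
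\end{proof}

\begin{table}[t]
\centering
\caption{\textbf{Ranks for the square format $\mathtt{kg}$.} Bold entries are improvements.}
\label{tab:square}
\medskip
\begin{tabular}{l|ccc}
\toprule
 & $n=3$ & $n=4$ & $n=5$\\
\midrule
Column by column~\cite{alphatensor} & 15 & 36 & 70\\
Flip graph search, $\Q$~\cite{kgp} & 14 & 36 & 70\\
This paper, $\Q$ & 14 is optimal & \textbf{32} & \textbf{66}\\
This paper, $\R$ & 14 is optimal & \textbf{32} & \textbf{64}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The choice of search field matters for this family. By Theorem~\ref{thm:main}(a), no search over $\F_2$ can improve on separate cross products, for any number of columns. Over $\F_4$ or $\F_7$ a saving already appears with two columns. Extension fields are therefore worth including in flip graph searches, even when the characteristic has been explored.

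Several gaps remain. Over $\Q$ and $\R$ we determine the rank only up to an additive $2$, and we do not know whether two rational cross products need $9$ or $10$ multiplications. In characteristic $2$ the constants in front of $\sqrt m$ differ by a factor of $9$. The cost per column is open over finite fields not covered by Theorem~\ref{thm:main}, such as $\F_3$ and $\F_4$. We prove no lower bound matching Theorem~\ref{thm:square} for $n\ge4$.

Our results concern ranks, and we make no claim about additions or numerical stability. The schemes preserve the order of factors, so they apply to block entries with $A_{ji}=-A_{ij}$. The blocks of a large skew-symmetric matrix instead satisfy $A_{ji}=-A_{ij}\T$. For this reason we do not derive a recursive asymptotic factor $\gamma_{\mathtt{kg}}$ from them.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

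\subsection{The square-root term in characteristic two}\label{app:sqrt}

We prove Proposition~\ref{prop:char2}(a). We first treat schemes in which the three factors of each product are parallel.

\begin{lemma}\label{lem:compound}
Let $\chr K=2$. Suppose that a scheme of rank $r$ for $k\ge1$ columns satisfies $v_l^s=\alpha_{ls}u_l$ and $w_l^s=\beta_{ls}u_l$ for all $l,s$, with scalars $\alpha_{ls},\beta_{ls}$. Then $r\le\binom{2r-8k}{2}$.
\end{lemma}

\begin{proof}
Let $\Theta\colon\mathcal M\to\mathcal M$ transpose each matrix of a tuple, and put
\[
\Gamma=\Psi\Theta\Phi\T,\qquad \Omega=\Gamma+J^{-1}.
\]
Since $p_{li}\cdot w_l^s=0$, the map $\Psi$ vanishes on tuples of scalar matrices. Also $(\Theta DY)_s=(\tr Y_s)I-Y_s$. Lemma~\ref{lem:koszul} therefore gives
\[
\Gamma J\Psi Y=\Psi\Theta DY=-\Psi Y ,
\]
so $\Omega J\Psi=0$. Since $\rk\Psi\ge\rk D=8k$, we conclude that $\rk\Omega\le2r-8k$.

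The entries of $\Gamma$ are
\[
\Gamma_{li,\,l'j}=\sum_s(p_{li}\cdot v_{l'}^s)(p_{l'j}\cdot w_l^s)
=\Big(\sum_s\alpha_{l's}\beta_{ls}\Big)(p_{li}\cdot u_{l'})(p_{l'j}\cdot u_l).
\]
Thus the $2\times2$ block of $\Gamma$ in position $(l,l')$ has rank at most one, and it is zero when $l=l'$. The corresponding block of $\Omega$ has determinant $\delta_{ll'}$. Hence the matrix $\Lambda^2\Omega$ of all $2\times2$ minors contains an $r\times r$ identity submatrix. It follows that
\[
r\le\rk\Lambda^2\Omega=\binom{\rk\Omega}{2}\le\binom{2r-8k}{2}. \qedhere
\]
\end{proof}

Now take any scheme for $m$ columns and write $r=4m+e$. Let $k$ be the rank of the dot product on $N\times N'$. By Lemma~\ref{lem:sylvester},
\[
k\ge\dim N+\dim N'-m\ge9m-2r=m-2e .
\]
If $k=0$, then $e\ge m/2>\frac19\sqrt{2m}$. Otherwise choose $\lambda^1,\dots,\lambda^k\in N$ and $\mu^1,\dots,\mu^k\in N'$ with $\lambda^i\cdot\mu^j=\delta_{ij}$. The vectors
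\[
u_l,\qquad \sum_s\lambda^i_sv_l^s,\qquad \sum_s\mu^j_sw_l^s
\]
satisfy~\eqref{eq:scheme} for $k$ columns. By the definition of $N$ and $N'$, Lemma~\ref{lem:compound} applies to them. Since $0\le2r-8k\le18e$, we get $4m\le r\le\binom{18e}{2}$. Hence $e>0$ and $4m<162e^2$, which gives $e>\frac19\sqrt{2m}$. \qed

\subsection{Three columns in characteristic two}\label{app:14}

We prove Proposition~\ref{prop:char2}(b). A scheme remains valid over an extension field, so we may assume that $K$ is algebraically closed. Suppose that $m=3$ and $r\le13$. Lemma~\ref{lem:sylvester} gives $\dim N+\dim N'\ge4$. By symmetry we may assume that $N$ contains independent vectors $\lambda,\lambda'$.

We will repeatedly use the following consequence of~\eqref{eq:deg}:
\begin{equation}\label{eq:nonvanishing}
\text{if } 0\ne\mu\in N \text{ and } 0\ne f\in K^3,\text{ then } t_l(\mu)(u_l\cdot f)\ne0 \text{ for some } l .
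\end{equation}
Indeed, otherwise $\mu_s\,f\times b=0$ for all $s$ and $b$.

By~\eqref{eq:scheme}, the map $L\colon K^r\to(K^3)^3$ given by $x\mapsto(\sum_lx_lw_l^s)_s$ is onto. Hence $\dim\ker L\le4$. Let $\tau_l$ and $\tau_l'$ be the square roots of $t_l(\lambda)$ and $t_l(\lambda')$, and consider the linear map
\[
K^3\times K^3\to K^r,\qquad (f,g)\mapsto\big(\tau_l(u_l\cdot f)+\tau_l'(u_l\cdot g)\big)_l .
\]
By~\eqref{eq:deg} with $a=b$, the coordinatewise square of every vector in its image lies in $\ker L$. Coordinatewise squaring is a semilinear bijection of $K^r$, so the image has dimension at most $4$. The kernel therefore contains independent pairs $(f_1,g_1)$ and $(f_2,g_2)$. The vectors $f_1,f_2$ are themselves independent. Otherwise the kernel would contain a pair $(0,g)$ with $g\ne0$, contrary to~\eqref{eq:nonvanishing} for $\lambda'$.

Define the quadratic form
\[
Q(x)=(x\cdot f_1)(x\cdot g_2)+(x\cdot f_2)(x\cdot g_1).
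\]
Since $\tau_l(u_l\cdot f_i)=\tau_l'(u_l\cdot g_i)$ for $i=1,2$, we have $\tau_lQ(u_l)=0$ for every $l$. So $t_l(\lambda)Q(u_l)=0$, and~\eqref{eq:deg} gives $f_1\times g_2+f_2\times g_1=0$. In characteristic $2$, the coordinates of this vector are the coefficients of the mixed monomials of $Q$. Hence $Q(x)=(x\cdot z)^2$ for some $z\in K^3$. Then $t_l(\lambda)(u_l\cdot z)=0$ for all $l$, and~\eqref{eq:nonvanishing} forces $z=0$.

We have shown that $(x\cdot f_1)(x\cdot g_2)=(x\cdot f_2)(x\cdot g_1)$ as polynomials. Because $f_1,f_2$ are independent, unique factorization gives $g_1=\kappa f_1$ for some $\kappa\in K$. Then $(\tau_l+\kappa\tau_l')(u_l\cdot f_1)=0$ for all $l$. Squaring gives $t_l(\lambda+\kappa^2\lambda')(u_l\cdot f_1)^2=0$ for all $l$, which contradicts~\eqref{eq:nonvanishing}. \qed

\subsection{Two symmetric matrices of size two}\label{app:ss}

We prove Theorem~\ref{thm:half}(b). Name the entries so that the product is
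\[
\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix}
\begin{pmatrix}b_3&-b_2\\-b_2&b_1\end{pmatrix}
=\begin{pmatrix}a_1b_3-a_2b_2&a_2b_1-a_1b_2\\a_2b_3-a_3b_2&a_3b_1-a_2b_2\end{pmatrix}.
\]
The four outputs span the same space as the three coordinates of $a\times b$ together with $a_1b_3-a_2b_2$. The rank is therefore at least $R_K(1)$, which is at least $5$ by Propositions~\ref{prop:odd} and~\ref{prop:char2}(a).

Every output vanishes at $(p,p)$ when $p$ lies on the conic $x_1x_3=x_2^2$. This conic contains the points $(0,0,1)$ and $(1,t,t^2)$ for $t\in K$, and no three of them are collinear. If $|K|\ge3$, choose four of these points. One linear change of coordinates, applied to both $a$ and $b$, takes them projectively to the four points in~\eqref{eq:five}. All outputs then lie in $\mathcal S$, so five products suffice.

Now suppose that five products suffice over $\F_2$. Their span contains the three-dimensional space of alternating forms. Its image under $f\mapsto f(x,x)$ thus has dimension at most $2$ and at most three nonzero elements. One of these is the irreducible form $x_1x_3-x_2^2$. Each of the five distinct nonzero products maps to a nonzero product of two linear forms, for which at most two elements remain. By unique factorization, each such element comes from at most two products. This allows only four products, a contradiction.

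Over $\F_2$, and hence over $\Z$, the rank is therefore at least $6$. Six integer products suffice, because a symmetric $2\times2$ matrix can be applied to a column $(y_1,y_2)$ using $a_2(y_1+y_2)$, $(a_1-a_2)y_1$ and $(a_3-a_2)y_2$. \qed

\end{document}
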